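\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\bR{\mathbb R}
\def\E{\mathbb E}
\def\bX{{\bf X}}
\def\by{{\bf y}}
\def\bw{{\bf w}}
\def\be{{\bf e}}
\def\rad{\operatorname{rad}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Phase transition of $L_q$ regularization under strong dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider recovery of a vector $\beta_0\in\bR^p$ with a fraction $\epsilon$ of nonzero entries by $L_q$ minimization from $n=\delta p$ observations. The predictors form a Gaussian field with Mat\'ern covariance of arbitrary dimension $d$, smoothness $\nu$ and range $\xi$; the AR(1) design is a special case. For every $0<q\le1$ we determine the phase transition of the global minimizer up to constant factors, uniformly in $\epsilon$ and $\xi$. Replica calculations have suggested that for $q<1$ the transition is $\delta=\epsilon$ for every covariance. We prove that the covariance changes even its order. At short range the order is $\epsilon\log(1/\epsilon)$. At long range it is $\epsilon$ if $q\le 2d/(2\nu+d)$, and an explicit power of $\epsilon$ with exponent below one otherwise. The LASSO has five long-range regimes. In particular, nonconvexity gains at most a constant factor under weak dependence, but can gain a logarithm or a power of $1/\epsilon$ under strong dependence. The proofs use neither the replica method nor a separation condition on the support.
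\end{abstract}

\section{Introduction}
Consider the linear model
\begin{equation}\label{model}
\by=\bX\beta_0+\bw,
\end{equation}
in which $\bX\in\bR^{n\times p}$ is known, $\bw$ is noise, and only $k$ entries of $\beta_0$ are nonzero. The $L_q$-regularized least squares (LQLS) estimator minimizes $\frac12\|\by-\bX\beta\|_2^2+\lambda\|\beta\|_q^q$. When $\bw=0$ and $\lambda\downarrow0$ it reduces to
\begin{equation}\label{lq}
\text{minimize }\|\beta\|_q^q\quad\text{subject to}\quad \bX\beta=\bX\beta_0 .
\end{equation}
Let $n/p\to\delta$ and $k/p\to\epsilon$. The phase transition is the boundary in the $(\epsilon,\delta)$ plane between success and failure of (\ref{lq}).

For independent Gaussian entries and $q=1$ (the LASSO), this boundary behaves like $2\epsilon\log(1/\epsilon)$ for small $\epsilon$ (Donoho and Tanner, 2009). Penalties with $q<1$ were proposed in the hope of doing better. The guarantee of Chartrand and Staneva (2008) has the same order for fixed $q$, and no matrix avoids the logarithm if all $k$-sparse vectors must be recovered (Foucart et al., 2010). For typical signals, on the other hand, the analysis of Zheng et al.\ (2017) makes zero error a stable fixed point as soon as $\delta>\epsilon$.

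Huang, Zeng and Yang (2022) asked how this picture changes when the rows of $\bX$ have covariance $\Sigma$. They concluded from the replica method that the transition for $q<1$ is $\delta=\epsilon$ for every $\Sigma$, so that correlation affects only the LASSO. Their calculation concerns the local stability of a replica-symmetric fixed point, and they leave a rigorous treatment of the nonconvex case open. For $q=1$ there are exact but implicit characterizations (Amelunxen et al., 2014; Celentano et al., 2020; Huang, 2021).

Explicit results for strongly dependent predictors mostly concern $q=1$ and either worst-case or well-separated supports. One-dimensional total variation minimization is the LASSO with a random walk design. It needs about $\sqrt{kp}$ observations in the worst case (Cai and Xu, 2015), and $O(k\log^2p)$ for separated jumps (Genzel et al., 2020). Separation also enters the theory of trend filtering (Guntuboyina et al., 2020; Ortelli and van de Geer, 2021) and of super-resolution (Cand\`es and Fernandez-Granda, 2014; Poon et al., 2018). A random support with $k\propto p$ is not separated, and we will see that its closest pairs can decide the transition.

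This paper answers the question of Huang, Zeng and Yang, up to constant factors, for all $0<q\le1$ and the whole Mat\'ern family, the standard covariance model for serial and spatial data. The findings are as follows. 1.~One explicit formula gives matching conditions for success and failure of the global minimizer. 2.~For $q<1$ the order of the transition depends on $\Sigma$. It equals the predicted order $\epsilon$ when the dependence is strong but not too smooth, and it can be $\epsilon^b$ for any $b\in(0,1)$. 3.~Under strong dependence the LASSO has five regimes, and it can need polynomially more observations than $L_q$ minimization. We know of no earlier result that determines the order of the nonconvex transition under strong dependence.

Section \ref{main} gives the model and the general formula. Sections \ref{small} and \ref{one} treat $0<q<1$ and $q=1$, and Section \ref{ex} gives examples. Section \ref{dis} discusses limitations. All proofs are in the Appendix.

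\section{Phase transition of the LQLS estimator}\label{main}
Fix an integer $d\ge1$ and numbers $\nu>0$, $\xi\ge1$, $0<\epsilon\le1/2$ and $0<q\le1$. We make the following assumptions.
\begin{enumerate}
\item The predictors are indexed by the sites of $V=\{1,\dots,N\}^d$. Thus $p=N^d$, and $N\to\infty$ with $n/p\to\delta>0$.
\item The rows of $\bX$ are independent $N(0,\Sigma)$ vectors, where $\Sigma_{xx}=1$ and
\[
\Sigma_{xy}\propto\int_{\bR^d}e^{i\zeta\cdot(x-y)/\xi}(1+|\zeta|^2)^{-\nu-d/2}\,d\zeta .
\]
\item The entries of $\beta_0$ are independent of each other and of $\bX$. Each is zero with probability $1-\epsilon$ and otherwise has law $G$. The law $G$ is supported in $\{1\le|u|\le A\}$ for some $A<\infty$ and gives positive mass to both signs.
\end{enumerate}
For $d=1$ and $\nu=1/2$ we have $\Sigma_{xy}=\rho^{|x-y|}$ with $\rho=e^{-1/\xi}$. For fixed $\xi$ the eigenvalues of $\Sigma$ stay bounded away from zero and infinity, as Huang, Zeng and Yang (2022) require. We say that (\ref{lq}) \emph{succeeds} if $\beta_0$ is its unique global minimizer.

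Put $\gamma=2\nu q/(2-q)$, and for $r\ge1$ let
\[
a(r)=\begin{cases}\epsilon+\epsilon^2r^d\log(er)&\text{if $q=1$ and $2\nu=d$},\\ \epsilon+\epsilon^2r^\gamma&\text{otherwise.}\end{cases}
\]
Let $R$ be the largest $r\in[1,\xi]$ with $a(r)r^d\le1$. Define
\[
a=a(R),\qquad \Lambda=\log\frac{e}{aR^d},\qquad
L=\begin{cases}\log(eR)&\nu<2,\\ \log\log(e^eR)&\nu=2,\\ 1&\nu>2,\end{cases}
\]
and finally
\begin{equation}\label{D}
D_q=a\Lambda\quad(0<q<1),\qquad D_1=a\Lambda+\epsilon L .
\end{equation}

\begin{proposition}\label{p1}
There are constants $0<c<C<\infty$, depending only on $d,\nu,q$ and $G$, with the following property for all $\epsilon$ and $\xi$. The probability that (\ref{lq}) succeeds tends to one if $\delta\ge CD_q$, and tends to zero if $\delta\le cD_q$.
\end{proposition}

We abbreviate this conclusion as $\delta_q\asymp D_q$. The proof uses the quadratic form of $\Sigma$ only up to bounded factors. It therefore covers every $\Sigma'$ with $\Sigma\preceq\Sigma'\preceq\kappa\Sigma$, stationary or not, with constants that also depend on $\kappa$.

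Informally, cells of side $R$ act as independent predictors, and $a\Lambda$ is the usual cost of selecting $ap$ among $p/R^d$ of them. The effective sparsity $a$ exceeds $\epsilon$ because of neighboring coefficients of opposite sign, which have density of order $\epsilon^2$. Such a pair nearly cancels, so deleting it pays for about $R^\gamma$ small spurious coefficients. The term $\epsilon L$ appears because the $L_1$ norm allows a coefficient to spread to nearby sites at no cost, whereas $q<1$ penalizes splitting.

\section{Asymptotic performance for $0<q<1$}\label{small}
\subsection{Noiseless settings}
The typical distance between nonzero coefficients is $\epsilon^{-1/d}$. We call the dependence \emph{strong} if $\xi\ge\epsilon^{-1/d}$.

\begin{proposition}\label{p2}
Let $0<q<1$ and $q_\star=2d/(2\nu+d)$. If $\xi$ stays bounded as $\epsilon\to0$, then $\delta_q\asymp\epsilon\log(1/\epsilon)$. Under strong dependence,
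\[
\delta_q\asymp\begin{cases}\epsilon&\text{if }q\le q_\star,\\ \epsilon^{\,b},\quad b=\dfrac{2d(2-q)}{d(2-q)+2\nu q}<1,&\text{if }q>q_\star.\end{cases}
\]
If $q\le q_\star$, then $\delta_q\asymp\epsilon\log\big(e+1/(\epsilon\xi^d)\big)$ uniformly in $\xi\ge1$.
\end{proposition}

Thus $\delta=\epsilon$ is not the recovery threshold of the global minimizer, and no curve independent of $\Sigma$ can replace it. This does not contradict local stability of the zero fixed point. It shows that local stability does not decide recovery. Dependence can also help, since for $q\le q_\star$ it removes the logarithm.

\subsection{Noisy settings}
Above the transition, the constrained form of LQLS is stable at every noise level. The statement includes $q=1$.

\begin{proposition}\label{p3}
Let $0<q\le1$ and $\delta\ge CD_q$. Suppose that $\bw$ in (\ref{model}) is independent of $(\bX,\beta_0)$ and that $\|\bw\|_2^2\le n\sigma_w^2$ with probability tending to one. Then, with probability tending to one, every minimizer $\hat\beta$ of $\|\by-\bX\beta\|_2$ subject to $\|\beta\|_q\le\|\beta_0\|_q$ satisfies
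\[
(\hat\beta-\beta_0)^T\Sigma(\hat\beta-\beta_0)\le C\sigma_w^2D_q/\delta .
\]
\end{proposition}
When $D_q\asymp\epsilon$, this is the order $\sigma_w^2k/n$ attained by least squares on the true support.

\section{Asymptotic performance for $q=1$}\label{one}
\begin{proposition}\label{p4}
Let $\epsilon\to0$. If $\xi$ stays bounded, then $\delta_1\asymp\epsilon\log(1/\epsilon)$. Under strong dependence,
\[
\delta_1\asymp\begin{cases}
\epsilon^{2d/(2\nu+d)}&\text{if }\nu>d/2,\\
\epsilon\log(1/\epsilon)&\text{if }\nu\le d/2\text{ and }\nu<2,\\
\epsilon\sqrt{\log(1/\epsilon)}&\text{if }\nu=d/2\ge2,\\
\epsilon\log\log(1/\epsilon)&\text{if }\nu=2<d/2,\\
\epsilon&\text{if }2<\nu<d/2.
\end{cases}
\]
\end{proposition}
All five regimes occur for symmetric $G$, so asymmetry of the signs is not needed for correlation to move the LASSO transition. For $d\le3$, strong dependence never improves the order for the LASSO, while it does so for all sufficiently small $q$.

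\section{Examples}\label{ex}
The table lists the order of $\delta_q$ under strong dependence, as given by Propositions \ref{p2} and \ref{p4}. At bounded range every entry would be $\epsilon\log(1/\epsilon)$.
\begin{center}
\begin{tabular}{lccc}
Design & $q=1/2$ & $q=3/4$ & $q=1$\\ \hline
$d=1$, $\nu=1/2$ (AR(1)) & $\epsilon$ & $\epsilon$ & $\epsilon\log(1/\epsilon)$\\
$d=1$, $\nu=3/2$ & $\epsilon$ & $\epsilon^{5/7}$ & $\epsilon^{1/2}$\\
$d=2$, $\nu=1$ & $\epsilon$ & $\epsilon$ & $\epsilon\log(1/\epsilon)$\\
$d=2$, $\nu=5/2$ & $\epsilon$ & $\epsilon^{4/5}$ & $\epsilon^{4/7}$\\
$d=5$, $\nu=2$ & $\epsilon$ & $\epsilon$ & $\epsilon\log\log(1/\epsilon)$\\
$d=5$, $\nu=5/2$ & $\epsilon$ & $\epsilon$ & $\epsilon\sqrt{\log(1/\epsilon)}$\\
$d=6$, $\nu=5/2$ & $\epsilon$ & $\epsilon$ & $\epsilon$
\end{tabular}
\end{center}
For AR(1) with $e^{-1}\le\rho<1$, every $q<1$ has $\delta_q\asymp\epsilon\log(e+(1-\rho)/\epsilon)$.

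\section{Discussion}\label{dis}
We have determined the order of the transition, not its constant, and for $q<1$ we do not prove that success and failure meet along a single curve. The results for $q<1$ concern the global minimizer and do not provide an algorithm for finding it. They use the bounds on the nonzero amplitudes, and the failure results use the presence of both signs. Exact constants, and the behavior of local search under strong dependence, remain open.

\section{Appendix}
\setcounter{equation}{0}
\def\theequation{A\arabic{equation}}
The proofs use several ideas from earlier work. Gaussian widths of descent sets come from Gordon (1988) and Chandrasekaran et al.\ (2012). Lemma \ref{frame} is a version of the atomic and wavelet theory of Frazier and Jawerth (1985) and Meyer (1992). Certificates peaked at the support appear in Cand\`es and Fernandez-Granda (2014), and wavelets are used to bound widths by Genzel et al.\ (2020). Step 2 of Section \ref{fail} is a form of the $L_q$ quotient property of Saab and Y\i lmaz (2010).

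\subsection{Preliminaries}
Constants $c,C$ depend only on $d,\nu,q,G$. ``With high probability'' refers to $N\to\infty$ with $\epsilon$ and $\xi$ fixed. We write $|\cdot|$ for the Euclidean norm, $\be_x$ for coordinate vectors, and $\ip\phi h=\sum_x\phi(x)h_x$.

\paragraph{Normalization.} Round $R$ and $\xi$ down to powers of two. This changes $a,\Lambda,L$ by bounded factors, and afterwards
\begin{equation}\label{dich}
\epsilon R^d\le aR^d\le1,\qquad\text{and either }R=\xi\text{ or }aR^d\ge c .
\end{equation}
Measure lengths in units of $R$, so that the sites lie in $R^{-1}\mathbb Z^d$. A \emph{scale} is a power of two between $2^{-J}=1/(2R)$ and $\bar r=\xi/R$. Put $\alpha=\nu+d/2$. After multiplying $\bX$ by a scalar,
\begin{equation}\label{norm}
\|h\|^2:=h^T\Sigma h\asymp\int\Big|\sum_xh_xe^{i\zeta\cdot x}\Big|^2(\bar r^{-2}+|\zeta|^2)^{-\alpha}d\zeta .
\end{equation}
Set $K=ap$ and $M=p/R^d$, so that $K\le M$ and $\Lambda=\log(eM/K)$.

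\paragraph{Gaussian widths.} For a bounded set $T$ let $\omega(T)=\E\sup_{v\in T}\ip gv$, with $g$ standard Gaussian, and $\rad T=\sup_T|v|$. Let $Z$ be a standard Gaussian matrix with $n$ rows. Besides Dudley's entropy bound we use the following facts. See Vershynin (2018) for (G1)--(G4) and Amelunxen et al.\ (2014) for (G5).
\begin{itemize}
\item[(G1)] A $1$-Lipschitz map does not increase $\omega$.
\item[(G2)] $\sup_T\ip gv\le\omega(T)+u\rad T$ with probability at least $1-e^{-u^2/2}$. If $T$ is a union of $H$ sets $T_j$, then $\omega(T)\le\max_j\omega(T_j)+\sqrt{2\log H}\,\rad T$.
\item[(G3)] $\sup_T\big||Zv|-\sqrt n|v|\big|\le C(\omega(T)+u\rad T)$ with probability at least $1-2e^{-u^2}$.
\item[(G4)] With probability at least $1-2e^{-u^2/2}$, every unit vector $b\in\bR^n$ satisfies $|\sup_T\ip b{Zv}-\omega(T)|\le(\sqrt n+u)\rad T$.
\item[(G5)] Let $T$ be the intersection of a closed convex cone in $\bR^p$ with the unit ball. If $(\omega(T)^2-n)/\sqrt p\to\infty$, then with high probability $\ker Z$ contains a nonzero vector of the cone.
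\end{itemize}

\paragraph{Atoms and molecules.} Fix an integer $m>2\alpha+3$ and a smooth $\chi:\bR^d\to[0,1]$ equal to $1$ on $|y|\le1/2$ and to $0$ on $|y|\ge1$. Write $\chi_{x,r}(y)=\chi((y-x)/r)$.

An \emph{atom} of scale $r$ and center $x$ is a function $r^\nu\psi((\cdot-x)/r)$, where $\psi$ vanishes outside the open unit ball and $\|\psi\|_{C^m}\le C$. A \emph{molecule} of scale $r$ and center $x$ is a vector that annihilates polynomials of degree less than $m$ and has at most $C$ nonzero entries, all of size at most $Cr^{-\nu}$ and within distance $Cr$ of $x$.

\begin{lemma}\label{frame}
\textup{(a)} If, in a family of atoms, those of equal scale live on disjoint balls, then $\sum_\phi\ip\phi h^2\le C\|h\|^2$.

\textup{(b)} For large $N$ there are functions $\phi_I$ with scales $r_I$ such that the coefficients $c_I(h)=\ip{\phi_I}h$ satisfy $|c(h)|\asymp\|h\|$. Each $\phi_I$ is supported in a ball of radius $Cr_I$, and $|\nabla^l\phi_I|\le Cr_I^{\nu-l}$ for $l\le m$. There are at most $CMr^{-d}$ functions of scale $r$, and at most $C$ of their supports meet any ball of radius $r$.

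\textup{(c)} If, in a family of molecules, every ball of radius $r$ contains at most $C$ centers of scale $r$, then $\|\sum t_\mu\mu\|^2\le C\sum t_\mu^2$.
\end{lemma}
\begin{proof}
(a) Let $f_r$ be a combination of the atoms of scale $r$ with coefficient vector $t_r$, and let $B=(\bar r^{-2}-\Delta)^\alpha$. Disjointness gives $\|\nabla^lf_r\|_{L^2}\le Cr^{\alpha-l}|t_r|$ for $l\le m$. The symbol of $B$ is at most $Cr^{-2\alpha}(1+|r\zeta|^m)$, so $\|Bf_r\|_{L^2}\le Cr^{-\alpha}|t_r|$. Hence $|\int f_rBf_{r'}|\le C(r/r')^\alpha|t_r||t_{r'}|$ for $r\le r'$, and $f=\sum f_r$ satisfies $\int fBf\le C|t|^2$. By (\ref{norm}) and Cauchy--Schwarz, $|\ip fh|\le C|t|\|h\|$. Take $t_\phi=\ip\phi h$.

(b) Take a compactly supported orthonormal wavelet basis of class $C^m$. The squared $H^{-\alpha}$ norm is equivalent to the sum of squared wavelet coefficients, with weight $2^{-2j\alpha}$ at level $j\ge0$ and with the scaling functions included at level $0$ (Meyer, 1992). After dilation by $\bar r$, this is the assertion with all dyadic $r\le\bar r$ allowed. The terms with $r\le2^{-J}$ total at most $C2^{-2J\nu}|h|^2$, since each such wavelet meets at most $C$ sites. Replace them by the atoms $2^{-J\nu}\chi_{x,2^{-J}}$, one for each site. These contribute $2^{-2J\nu}|h|^2$, which is at most $C\|h\|^2$ by (a). Discard the functions that vanish at all sites.

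(c) Consider the block of the matrix $(c_I(\mu))$ with $r_I=r'$ and $\mu$ of scale $r$. Each column has at most $C$ nonzero entries. If $r'\le r$, the entries are at most $C(r'/r)^\nu$, with at most $C$ in each row. If $r'>r$, Taylor's formula bounds them by $C(r'/r)^{\nu-m}$, with at most $C(r'/r)^d$ in each row. The block norms are therefore at most $C(r'/r)^\nu$ and $C(r'/r)^{\alpha-m}$ respectively. They are summable over dyadic $r'/r$, and (b) applies.
\end{proof}

Call $I$ \emph{coarse} if $r_I>1$ and \emph{fine} otherwise. Coarse indices exist only if $R<\xi$, so by (\ref{dich}) there are at most $CK$ of them. For $r_I=2^{-j}$ with $j\ge0$, set $\tau_I=\tau_j=(2\Lambda+4dj)^{1/2}$. Then
\begin{equation}\label{tau}
\sum_{I\text{ fine}}e^{-\tau_I^2/2}\le CMe^{-\Lambda}\le CK .
\end{equation}

\paragraph{Typical supports.} Let $S$ be the support of $\beta_0$. For $x\in S$ write $U_x=\beta_{0,x}$ and $s_x=\operatorname{sign}U_x$. Let $r_x$ be the largest scale $r\le1$ with $\operatorname{dist}(x,S\setminus\{x\})\ge2r$. The open balls $B_x=B(x,r_x)$ are disjoint.

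By the law of large numbers for finitely dependent fields, with high probability $k=|S|\asymp\epsilon p$ and $\#\{x:r_x\le r\}\le C\epsilon^2(Rr)^dp$ for all scales $r<1$. If $\gamma\ge d$ we use $(Rr)^d\le C(Rr)^\gamma$, and if $\gamma<d$ we use $\epsilon R^d\le1$. This gives
\begin{equation}\label{weak}
\#\{x\in S:r_x\le r\}\le CKr^\gamma\qquad\text{for all }r>0 .
\end{equation}
The sum of $(Rr)^dr^{-2\nu}$ over scales $r\le1$ has order $R^d$, $R^d\log(eR)$ or $R^{2\nu}$, according as $2\nu<d$, $2\nu=d$ or $2\nu>d$. Hence also
\begin{equation}\label{strong}
\sum_{x\in S}r_x^{-2\nu}\le CK\qquad\text{if }q=1 .
\end{equation}
We condition on a signal with these properties.

\subsection{Proof of recovery in Proposition \ref{p1}, and of Proposition \ref{p3}}
Let ${\cal D}=\{h:\|\beta_0+h\|_q\le\|\beta_0\|_q\}$ and ${\cal D}_t=\{h\in{\cal D}:\|h\|\le t\}$. The next two subsections prove the following bound.

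\begin{lemma}\label{width}
For every $t>0$, $\ \omega(c({\cal D}_t))\le Ct\sqrt{D_qp}$.
\end{lemma}

By (G1) the same bound holds for $\Sigma^{1/2}{\cal D}_t$. Suppose $h\in{\cal D}$ and $0<\|h\|_\infty<1$. The function $u\mapsto\|\beta_0+uh\|_q^q$ is concave on $[0,1/\|h\|_\infty]$, and its value at $1$ is at most its value at $0$. So $h/\|h\|_\infty\in{\cal D}$. Thus every nonzero $h\in{\cal D}$ has a positive multiple in ${\cal D}$ with
\[
c2^{-J\nu}\le\|h\|\le C\bar r^{\,\nu}(2Ap)^{1/q}.
\]
This range is covered by $O(\log p)$ dyadic shells. Apply (G3) to each shell with $u=\sqrt{D_qp}$. If $\delta\ge CD_q$, then with high probability
\begin{equation}\label{re}
|\bX h|\ge\tfrac12\sqrt n\,\|h\|\qquad\text{for all }h\in{\cal D},
\end{equation}
so (\ref{lq}) succeeds.

Given $\bw$, the vector $\bX^T\bw$ is distributed as $|\bw|\Sigma^{1/2}g$. Applying (G2) on the same shells gives $\ip{\bw}{\bX h}\le C|\bw|\sqrt{D_qp}\,\|h\|$ on ${\cal D}$, with high probability. The error $h=\hat\beta-\beta_0$ lies in ${\cal D}$ and satisfies $|\bX h|^2\le2\ip{\bw}{\bX h}$. Together with (\ref{re}), this proves Proposition \ref{p3}. \qed

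\subsection{Proof of Lemma \ref{width} for $0<q<1$}
Write $t=\theta\sqrt K$. Let $h\in{\cal D}_t$ and $\beta=\beta_0+h$. We show that $\beta$ consists of slightly displaced true coefficients plus a remainder of small $L_q$ norm, and then count the possibilities.

\emph{Step 1: the available $L_q$ norm.} For $x\in S$ define a seminorm by
\[
[h]_x^2=\ip{\chi_{x,r_x}}h^2+\sum_{\text{scales }r\le r_x}(r/r_x)^{2\nu}\Big|\sum_y\frac{y-x}{r}\chi_{x,r}(y)h_y\Big|^2 .
\]
It is at most $C\|h_{B_x}\|_1^2$. Put $u_x=[h]_x$. Lemma \ref{frame}(a) gives $\sum r_x^{2\nu}u_x^2\le C\theta^2K$. Since $\gamma<2\nu$, (\ref{weak}) gives, for every $r>0$,
\[
\sum_x\min(u_x,1)\le\#\{r_x\le r\}+C\theta\sqrt K\Big(\sum_{r_x>r}r_x^{-2\nu}\Big)^{1/2}\le CK(r^\gamma+\theta r^{\gamma/2-\nu}).
\]
With $r=\theta^{q/\gamma}$, the right side is $C\theta^qK$.

Let $v_x$ be an entry of $\beta$ of largest modulus in $B_x$, located at $y_x$. Let $E_x$ be the sum of $|\beta_y|^q$ over the other sites of $B_x$. Concavity gives $\|\beta_{B_x}\|_1^q\le|v_x|^q+qE_x$. Also $\|\beta_{B_x}\|_1\ge|\ip{\chi_{x,r_x}}\beta|\ge|U_x|-u_x$. As $1\le|U_x|\le A$, it follows that
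\[
\Delta_x:=\|\beta_{B_x}\|_q^q-|U_x|^q\ge(1-q)E_x-A\min(u_x,1).
\]
Let $\beta_{\rm out}$ be the part of $\beta$ outside the balls. Since $\sum\Delta_x+\|\beta_{\rm out}\|_q^q\le0$, we obtain
\begin{equation}\label{budget}
\sum_x\big(\min(u_x,1)+E_x+(\Delta_x)_+\big)+\|\beta_{\rm out}\|_q^q\le C\theta^qK .
\end{equation}

\emph{Step 2: decomposition.} Let $\eta_x=v_x\be_{y_x}-U_x\be_x$. Then $[\eta_x]_x\le\sigma_x:=u_x+CE_x^{1/q}$. Call $x$ \emph{good} if $\sigma_x\le1/4$. By (\ref{budget}), at most $C\theta^qK$ points are not good, and each satisfies $\|h_{B_x}\|_q^q\le\Delta_x+2A$. Therefore
\begin{equation}\label{dec}
h=\sum_{x\text{ good}}\eta_x+z,\qquad\|z\|_q^q\le C\theta^qK .
\end{equation}

Let $x$ be good and $\ell=|y_x-x|$. The first term of the seminorm gives $|v_x\chi_{x,r_x}(y_x)|\ge3/4$. The term with $r=r_x$ then gives $\ell\le r_x/3$, so $\chi_{x,r_x}(y_x)=1$. Consequently
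\[
|v_x-U_x|\le\sigma_x,\qquad\sum_{2\ell\le r\le r_x}(r/r_x)^{2\nu}(\ell/r)^2\le C\sigma_x^2 .
\]
Define $\varrho(\ell)^2=\sum_{r}r^{2\nu}\min(1,\ell/r)^2$, summed over all dyadic $r\le1$. The terms with $r>r_x$ total at most $C(\ell/r_x)^2$, and those with $r<2\ell$ total at most $C\ell^{2\nu}$. Both are controlled by the extreme terms of the preceding sum. Hence
\begin{equation}\label{disp}
|v_x-U_x|+\varrho(|y_x-x|)\le C\sigma_x .
\end{equation}
For $\ell\le1$, $\varrho(\ell)$ has order $\ell^\nu$, $\ell\sqrt{\log(e/\ell)}$ or $\ell$, according as $\nu<1$, $\nu=1$ or $\nu>1$. In particular,
\begin{equation}\label{growth}
\varrho(\ell')\le C(\ell'/\ell)^{\min(\nu,1)/2}\varrho(\ell)\qquad(\ell'\le\ell\le1).
\end{equation}

\emph{Step 3: labels.} Let $\ell_0$ be the largest $\ell\le1$ with $\varrho(\ell)\le\theta$. For good $x$, let $l_x$ be the least positive integer with $\sigma_x\le2^{l_x}\theta$; otherwise set $l_x=0$. By (\ref{weak}) and (\ref{budget}),
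\[
\sum_xl_x\le C\sum_x\big(1+\log(1/r_x)+r_x^{2\nu}u_x^2/\theta^2+E_x/\theta^q\big)\le CK .
\]
Label $h$ by all the $l_x$ and, for good $x$, by $\lfloor(v_x-U_x)/\theta\rfloor$ and the cube containing $y_x$ in a fixed grid of side $\ell_0$. By (\ref{disp}) and (\ref{growth}), there are at most $C^{l_x}$ choices at $x$ once $l_x$ is given. So there are at most $e^{CK}$ labels.

For fine $I$, add to the label the integer $\pi_I$ obtained by rounding $c_I(z)/\theta$ toward zero. Subadditivity of $|\cdot|^q$ gives $\sum_{r_I=2^{-j}}|c_I(z)|^q\le C2^{-j\nu q}\|z\|_q^q$. Thus (\ref{dec}) implies
\begin{equation}\label{dust}
\sum_{I\text{ fine}}\tau_I^{\,i}|c_I(z)/\theta|^q\le CK\Lambda^{i/2}\qquad(i=1,2).
\end{equation}
By (\ref{dust}) and (\ref{tau}), the number of possible vectors $(\pi_I)$ is at most
\[
e^{CK\Lambda}\prod_I\sum_{\pi\in\mathbb Z}e^{-\tau_I^2|\pi|^q}\le e^{CK\Lambda}\prod_I(1+Ce^{-\tau_I^2/2})\le e^{C'K\Lambda}.
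\]
The full labels therefore partition ${\cal D}_t$ into at most $e^{CK\Lambda}$ classes.

\emph{Step 4: the width of a class.} The coarse coefficients contribute at most $Ct\sqrt K=C\theta K$. The fine coefficients contribute through the field ${\cal G}=\sum_{I\text{ fine}}g_I\phi_I$. It has bounded variance, and $\E({\cal G}(y)-{\cal G}(y'))^2\le C\varrho(|y-y'|)^2$. By Dudley's bound and (\ref{growth}), its expected oscillation on a cube of side $\ell_0$ is at most $C\theta$.

Fix one member of the class, with parameters $v_x^0,y_x^0$. Subtract from $\ip{\cal G}h$ the centered variable
\[
\sum_{x\text{ good}}\big(v_x^0{\cal G}(y_x^0)-U_x{\cal G}(x)\big)+\theta\sum_Ig_I\pi_I ,
\]
which is the same throughout the class. Each good $x$ then contributes at most $C\theta$ to the expected supremum, because $|v_x-v_x^0|\le\theta$ and $|v_x|\le A+1$. Since $|c_I(z)/\theta-\pi_I|\le\min(1,|c_I(z)/\theta|^q)$, the remaining part is at most
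\[
\theta\sum_I(|g_I|-\tau_I)_++\theta\sum_I\tau_I|c_I(z)/\theta|^q .
\]
By (\ref{tau}) and (\ref{dust}), every class has width at most $C\theta K\sqrt\Lambda=Ct\sqrt{K\Lambda}$. The union bound in (G2) completes the proof. \qed

\subsection{Proof of Lemma \ref{width} for $q=1$}
Define the sublinear function and convex cone
\[
f(h)=\sum_{x\in S}s_xh_x+\|h_{S^c}\|_1,\qquad{\cal C}=\{h:f(h)\le0\}.
\]
We have $f(h)\le\|\beta_0+h\|_1-\|\beta_0\|_1$, with equality when $\|h\|_\infty\le1$. So ${\cal D}\subset{\cal C}$. Call a function $\Psi$ a \emph{certificate} if, for some $\lambda'>0$, $|\Psi|\le\lambda'$ at all sites and $\Psi(x)=\lambda's_x$ on $S$. Then $\ip\Psi h\le\lambda'f(h)\le0$ on ${\cal C}$.

Let $b_I$ be $g_I$ clipped to $[-\tau_I,\tau_I]$ for fine $I$, and let $b_I=0$ for coarse $I$. By (\ref{tau}), $\E|g-b|^2\le CK$. Put $\lambda=\sqrt\Lambda$, $F_j=\sum_{r_I=2^{-j}}b_I\phi_I$ and $F=\sum_{j=0}^JF_j$. Since $\tau_j\le C\lambda\sqrt{1+j}$, we have $|F|\le C\lambda$.

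We turn $F$ into a certificate by adding, for each $x\in S$, a combination $\Phi_x$ of atoms centered at $x$, with at most $C$ atoms of each scale $r\le r_x$. Call the sum of its squared coefficients its \emph{cost}. We will arrange that
\begin{equation}\label{cost}
\E\,\text{cost}(\Phi_x)\le C(\Lambda r_x^{-2\nu}+L).
\end{equation}
For $h\in{\cal C}$, Lemma \ref{frame} then gives
\[
\ip g{c(h)}\le\ip{g-b}{c(h)}-\sum_x\ip{\Phi_x}h\le C\Big(|g-b|^2+\sum_x\text{cost}(\Phi_x)\Big)^{1/2}\|h\| .
\]
By (\ref{strong}) and (\ref{cost}), this proves the lemma.

Translate so that $x=0$. Write $r_x=2^{-j_0}$ and $\chi_j=\chi_{0,2^{-j}}$, and let $T_j$ be the first-order Taylor polynomial of $F_j$ at $0$. Let $Z_{jl}$ be the largest $|b_I|$ among functions of scale $2^{-j}$ whose support meets $B(0,2^{-l})$. Then $Z_{jl}\le\tau_j$ and $\E Z_{jl}^2\le C(1+|j-l|)$. Set
\[
P=\sum_j\chi_{\max(j,j_0)}T_j\quad(\nu<2),\qquad P=\chi_{j_0}\sum_jT_j\quad(\nu\ge2).
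\]
Then $P(0)=F(0)$ and $|P|\le C\lambda$. The terms containing $\chi_{j_0}$ add up to $\lambda r_x^{-\nu}$ times an atom. Every other term is $Z_{jj}$ times an atom of scale $2^{-j}$. So $P$ obeys the cost bound (\ref{cost}).

For $j_0\le l\le J$, let $Q_l$ be the supremum of $|F(y)-P(y)|/|y|^2$ over $2^{-l-2}<|y|\le2^{-l-1}$. We claim that there are random numbers $\kappa_l\ge0$, $j_0\le l\le J$, with
\begin{equation}\label{kappa}
\sum_{i\le l}\kappa_i\ge Q_l,\qquad\sum_l4^{-l}\kappa_l\le C\lambda,\qquad\E\sum_l4^{l(\nu-2)}\kappa_l^2\le C(\Lambda r_x^{-2\nu}+L).
\end{equation}

\emph{Case $\nu<2$.} Use Taylor's formula for $j\le l$ and the size of the terms for $j>l$. This gives
\[
2^{l(\nu-2)}Q_l\le C\sum_j2^{-\min(\nu,2-\nu)|j-l|}Z_{jl}.
\]
The right side has bounded second moment and is at most $C\lambda\sqrt{1+l}$. Since $J\asymp L$, we may take $\kappa_l=Q_l$.

\emph{Case $\nu>2$.} Here $|\nabla^2F|\le C\lambda$. Take $\kappa_{j_0}=C\lambda$ and the other $\kappa_l$ equal to zero.

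\emph{Case $\nu=2$.} Expanding to second order for $j\le l$ gives
\[
Q_l\le\Big|\sum_{j\le l}\nabla^2F_j(0)\Big|+C\sum_j2^{-|j-l|}Z_{jl}.
\]
The matrices $\nabla^2F_j(0)$ are independent and centered, with bounded second moments. Let $\bar Q_l$ be the maximum of $Q_i$ over $j_0\le i\le\min(l,J)$. Doob's inequality gives $\E\bar Q_l^2\le C(1+l)$, and always $\bar Q_l\le C\lambda(1+l)^{3/2}$. Take $\kappa_{j_0}=\bar Q_{2j_0}$ and $\kappa_l=2\bar Q_{2l}/l$ for $l>j_0$. The first condition in (\ref{kappa}) follows from $\kappa_{j_0}$ if $l\le2j_0$, and from the terms $l/2\le i\le l$ otherwise. The second follows from the deterministic bound. For the third, $\E\sum\kappa_l^2\le C(1+j_0)+C\log(eJ)$ and $\log(eJ)\asymp L$. This proves the claim.

Now let $W(y)=|y|^2\sum_l\kappa_l\chi_l(y)$. By (\ref{kappa}), $0\le W\le C\lambda$, and $W\ge|F-P|$ at every site with $|y|\le r_x/2$. Choose $\lambda'=C'\lambda$ larger than the deterministic bound on $|F|+|P|+W$, and put
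\[
\Phi_x=-P+s_x(\lambda'\chi_{j_0+1}-W).
\]
This satisfies (\ref{cost}). On $B_x$ we have $s_x(F+\Phi_x)=s_x(F-P)-W+\lambda'\chi_{j_0+1}$, which equals $\lambda'$ at $0$ and is at least $-\lambda'$. It is at most $\lambda'$ at sites with $|y|\le r_x/2$, because $W\ge|F-P|$ there. It is also at most $\lambda'$ at the other sites of $B_x$, where $\chi_{j_0+1}=0$. The balls are disjoint, so $F+\sum_x\Phi_x$ is a certificate. \qed

\subsection{Proof of failure in Proposition \ref{p1}}\label{fail}
All constructions below use centers at distance at least $C$ from the boundary of the box. This discards a vanishing fraction of the sites.

For a site $x$ and a positive multiple $\ell$ of $1/R$, let $\Pi_{x,\ell}\eta$ be the vector on the grid $x+\ell\{0,\dots,m-1\}^d$ whose entries are the pairings of $\eta$ with the Lagrange polynomials of that grid. Then $\eta-\Pi_{x,\ell}\eta$ annihilates polynomials of degree less than $m$.

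\emph{Step 1: a direction that lowers the penalty.} We show that with high probability there is $h_0\ne0$, depending only on $\beta_0$, such that
\begin{equation}\label{gain}
\|\beta_0\|_q^q-\|\beta_0+h_0\|_q^q\ge cK^{1-q/2}\|h_0\|^q .
\end{equation}

For a scale $r\in[1/R,1]$, partition the sites into cubes of side $2r$. Since $\epsilon R^d\le1$, with high probability the number of cubes containing coefficients of both signs is $n_r\asymp\epsilon^2(Rr)^dp$. In each such cube choose $x,y$ with $U_x>0>U_y$, and let $\eta=\be_y-\be_x$. Adding $\eta$ lowers the penalty by at least $2qA^{q-1}$. For a large integer $B$, the entries of $\Pi_{x,Br}\eta$ are at most $C/B$. Fix $B$ so that $\|\Pi_{x,Br}\eta\|_q^q\le qA^{q-1}$.

Let $h_r$ be the sum of $\eta-\Pi_{x,Br}\eta$ over these cubes. Each summand is $r^\nu$ times a molecule. By subadditivity and Lemma \ref{frame}(c),
\[
\|\beta_0\|_q^q-\|\beta_0+h_r\|_q^q\ge cn_r,\qquad\Big\|\sum_rt_rh_r\Big\|^2\le C\sum_rt_r^2r^{2\nu}n_r .
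\]
In particular $h_r$ satisfies (\ref{gain}) whenever $n_r\ge cKr^\gamma$. There are four cases.
\begin{itemize}
\item If $a\ge2\epsilon$ and $(q,\nu)\ne(1,d/2)$, then $K\le2\epsilon^2R^\gamma p$. Take $h_0=h_{1/R}$.
\item If $a\ge2\epsilon$ and $(q,\nu)=(1,d/2)$, then $\sum_rr^{-d}n_r\asymp K$. The vector $h=\sum_rr^{-d}h_r$ has $f(h)\le-cK$ and $\|h\|^2\le CK$. Take $h_0=h/\|h\|_\infty$.
\item If $a<2\epsilon$ and $R<\xi$, then $n_1\ge cK$ by (\ref{dich}). Take $h_0=h_1$.
\item If $a<2\epsilon$ and $R=\xi$, take $h_0=-\beta_0$. The penalty falls by at least $k\ge cK$. There are no coarse indices, so Lemma \ref{frame}(b) gives, with high probability,
\[
\|\beta_0\|^2\le C\#\{(x,y)\in S^2:|x-y|\le C\}\le C(\epsilon+\epsilon^2R^d)p\le CK.
\]
\end{itemize}

\emph{Step 2: failure when $\delta\le ca\Lambda$.} Choose $M'\asymp M$ finite differences $\mu_i$ of order $m$ and step $1$, with supports at mutual distance at least $1$. Lemma \ref{frame}(c) gives $\|\sum t_i\mu_i\|\le C|t|$. Lemma \ref{frame}(a), with one atom of scale $1/2$ at an endpoint of each support, gives $\|\sum t_i\mu_i\|\ge c|t|$. Thus the matrix $Y$ with columns $\bX\mu_i$ has independent $N(0,\Gamma)$ rows, where $cI\preceq\Gamma\preceq CI$.

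Let ${\cal Z}$ consist of the vectors in $\{0,\pm1\}^{M'}$ with $\min(\lceil K\rceil,M')$ nonzero entries. By (G1) and the standard estimate for Gaussian order statistics, $\Gamma^{1/2}{\cal Z}$ has width $\omega_0\asymp K\sqrt\Lambda$ and radius at most $C\sqrt K$. If $n\le cK\Lambda$, then by (G4), with high probability,
\[
\omega_0/2\le\max_{z\in{\cal Z}}\ip b{Yz}\le2\omega_0\qquad\text{for all unit }b\in\bR^n .
\]
In particular $|Yz|\le2\omega_0$ on ${\cal Z}$. Hence for any $b\in\bR^n$ there is $z\in{\cal Z}$ with
\[
\Big|b-\frac{|b|}{8\omega_0}Yz\Big|^2\le\frac{15}{16}|b|^2 .
\]
Iterating on the residual and summing a geometric series yields $t$ with $Yt=b$ and $\|t\|_q^q\le CK(|b|/\omega_0)^q$.

Apply this to $b=-\bX h_0$, which has norm at most $2\sqrt n\|h_0\|$ with high probability. Then $h'=\sum t_i\mu_i$ satisfies $\bX(h_0+h')=0$ and
\[
\|h'\|_q^q\le C\Big(\frac n{K\Lambda}\Big)^{q/2}K^{1-q/2}\|h_0\|^q .
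\]
If $n/(K\Lambda)$ is below a small constant, (\ref{gain}) shows that the feasible vector $\beta_0+h_0+h'$ has strictly smaller penalty than $\beta_0$. This completes the proof unless $q=1$, $\nu\le2$ and $R$ exceeds a large constant, since otherwise $D_q\asymp a\Lambda$.

\emph{Step 3: failure when $q=1$, $\nu\le2$ and $\delta\le c\epsilon L$.} Since $\epsilon R^d\le1$, with high probability $S$ has a subset $S'$ of size $k'\asymp\epsilon p$ whose points are $2m\sqrt d$-separated. Let $e$ be a coordinate direction in $\bR^d$. For $x\in S'$ and $1\le j\le J-2$, define
\[
\eta_{xj}=s_x2^{j\nu}\big(\be_{x+2^{-j-1}e}+\be_{x-2^{-j-1}e}-2\be_x\big).
\]
Then $f(\eta_{xj})\le0$. If $\nu<2$, let ${\cal J}$ contain all these $j$, with weights $\vartheta_j=1$. If $\nu=2$, let ${\cal J}$ contain those $j$ that are powers of two, with $\vartheta_j=j^{-1/2}$. In both cases $|{\cal J}|\asymp L$ and $\sum_{\cal J}\vartheta_j2^{j(\nu-2)}\le C$. For $t\in\{0,1\}^{S'\times{\cal J}}$ put
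\[
\eta_x=\sum_{j\in{\cal J}}t_{xj}\vartheta_j\eta_{xj},\qquad h(t)=\sum_{x\in S'}(\eta_x-\Pi_{x,1}\eta_x).
\]
For smooth $\phi$ we have $|\ip\phi{\eta_x}|\le C\sup_{B(x,1)}|\nabla^2\phi|$. So $\Pi_{x,1}\eta_x$ has bounded entries, and $f(h(t))\le Ck'$. We claim that
\begin{equation}\label{cube}
\|h(t)\|^2\le Ck'L,\qquad\|h(t)-h(t')\|\ge c|t-t'| .
\end{equation}

For the first bound use Lemma \ref{frame}(b). At a coarse scale $r$, subtracting a Taylor polynomial of degree $m-1$ gives $|c_I(\eta_x-\Pi_{x,1}\eta_x)|\le Cr^{\nu-m}$. At most $Cr^d$ points $x$ contribute to each $I$, and each $x$ contributes to at most $C$ indices. So the coarse scales contribute at most $Ck'\sum_rr^{2\alpha-2m}\le Ck'$.

At a fine scale, at most $C$ points contribute to each $I$. The vectors $\Pi_{x,1}\eta_x$ contribute at most $Ck'$ in total. At scale $2^{-l}$, the vector $\eta_{xj}$ has at most $C$ nonzero coefficients, each at most $C2^{(j-l)\nu}\min(1,4^{l-j})$. The coefficients of $\eta_x$ at this scale therefore have squared norm at most $C$ if $\nu<2$, and at most $C/(1+l)$ if $\nu=2$. Summing over $l\le J$ and $x\in S'$ gives the first bound.

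For the second bound let $v=t-t'$. Pair $h(t)-h(t')$ with the atoms $2^{l(2-\nu)}|y-x|^2\chi_{x,2^{-l}}(y)$, $1\le l\le J-2$, which vanish on the interpolation grids. The pairings equal $s_xT_{xl}/2$, where
\[
T_{xl}=\sum_{j\in{\cal J},\,j\ge l}v_{xj}\vartheta_j2^{(j-l)(\nu-2)} .
\]
Lemma \ref{frame}(a) gives $\sum T_{xl}^2\le C\|h(t)-h(t')\|^2$. If $\nu<2$, then $v_{xl}=T_{xl}-2^{\nu-2}T_{x,l+1}$. If $\nu=2$, then for $j\in{\cal J}$ the value $T_{xl}$ is constant on $j/2<l\le j$, and $v_{xj}=\sqrt j\,(T_{xj}-T_{x,2j})$. In both cases $|v|^2\le C\sum T_{xl}^2$, which proves (\ref{cube}).

By (\ref{gain}), $f(h_0)\le-c\sqrt K\|h_0\|$. So there is a multiple $\tilde h_0$ of $h_0$, of norm at most $Ck'/\sqrt K\le C\sqrt{k'}$, such that $h(t)+\tilde h_0\in{\cal C}$ for every $t$. By (\ref{cube}) and (G1), the vectors $\Sigma^{1/2}(h(t)+\tilde h_0)$ form a set of radius at most $C\sqrt{k'L}$ and width at least $ck'L$. The intersection of $\Sigma^{1/2}{\cal C}$ with the unit ball thus has squared width at least $ck'L\ge c\epsilon Lp$.

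If $\delta\le c\epsilon L$ with $c$ small enough, (G5) gives, with high probability, a nonzero $h\in{\cal C}\cap\ker\bX$. Then $\beta_0+h/\|h\|_\infty$ is feasible and has no larger penalty than $\beta_0$. Since $D_1\le2\max(a\Lambda,\epsilon L)$, Proposition \ref{p1} follows. \qed

\subsection{Proof of Propositions \ref{p2} and \ref{p4}}
We evaluate (\ref{D}). If $\xi$ is bounded, then $a\asymp\epsilon$, $\Lambda\asymp\log(1/\epsilon)$ and $L\asymp1$.

The condition $q\le q_\star$ is equivalent to $\gamma\le d$. If it holds and $(q,\nu)\ne(1,d/2)$, then $\epsilon\le a(r)\le2\epsilon$ whenever $\epsilon r^d\le1$. So $a\asymp\epsilon$ and $R\asymp\min(\xi,\epsilon^{-1/d})$, which gives $a\Lambda\asymp\epsilon\log(e+1/(\epsilon\xi^d))$.

Under strong dependence $aR^d=1$, so $\Lambda=1$. If $\gamma>d$, then $\epsilon^2R^{\gamma+d}\asymp1$ and $a\asymp\epsilon^{2d/(d+\gamma)}$. If $(q,\nu)=(1,d/2)$, then $\epsilon^2R^{2d}\log(eR)\asymp1$ and $a\asymp\epsilon\sqrt{\log(1/\epsilon)}$. In every case $\log(eR)\asymp\log(1/\epsilon)$. Substituting into (\ref{D}) gives both propositions. \qed

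\section*{References}
\begingroup\small\parindent0pt\parskip4pt
Amelunxen, D., M. Lotz, M. B. McCoy, and J. A. Tropp (2014). Living on the edge: phase transitions in convex programs with random data. \emph{Information and Inference} 3, 224--294.

Cai, J.-F. and W. Xu (2015). Guarantees of total variation minimization for signal recovery. \emph{Information and Inference} 4, 328--353.

Cand\`es, E. J. and C. Fernandez-Granda (2014). Towards a mathematical theory of super-resolution. \emph{Communications on Pure and Applied Mathematics} 67, 906--956.

Celentano, M., A. Montanari, and Y. Wei (2020). The Lasso with general Gaussian designs with applications to hypothesis testing. arXiv:2007.13716.

Chandrasekaran, V., B. Recht, P. A. Parrilo, and A. S. Willsky (2012). The convex geometry of linear inverse problems. \emph{Foundations of Computational Mathematics} 12, 805--849.

Chartrand, R. and V. Staneva (2008). Restricted isometry properties and nonconvex compressive sensing. \emph{Inverse Problems} 24, 035020.

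Donoho, D. L. and J. Tanner (2009). Counting faces of randomly projected polytopes when the projection radically lowers dimension. \emph{Journal of the AMS} 22, 1--53.

Foucart, S., A. Pajor, H. Rauhut, and T. Ullrich (2010). The Gelfand widths of $\ell_p$-balls for $0<p\le1$. \emph{Journal of Complexity} 26, 629--640.

Frazier, M. and B. Jawerth (1985). Decomposition of Besov spaces. \emph{Indiana University Mathematics Journal} 34, 777--799.

Genzel, M., M. M\"arz, and R. Seidel (2020). Compressed sensing with 1D total variation: breaking sample complexity barriers via non-uniform recovery. arXiv:2001.09952.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\bR^n$. \emph{Lecture Notes in Mathematics} 1317, 84--106.

Guntuboyina, A., D. Lieu, S. Chatterjee, and B. Sen (2020). Adaptive risk bounds in univariate total variation denoising and trend filtering. \emph{Annals of Statistics} 48, 205--229.

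Huang, H. (2021). LASSO risk and phase transition under dependence. arXiv:2103.16035.

Huang, H., P. Zeng, and Q. Yang (2022). Phase transition and higher order analysis of $L_q$ regularization under dependence. arXiv:2211.10541.

Meyer, Y. (1992). \emph{Wavelets and Operators}. Cambridge University Press.

Ortelli, F. and S. van de Geer (2021). Prediction bounds for higher order total variation regularized least squares. \emph{Annals of Statistics} 49, 2755--2773.

Poon, C., N. Keriven, and G. Peyr\'e (2018). The geometry of off-the-grid compressed sensing. arXiv:1802.08464.

Saab, R. and \"O. Y\i lmaz (2010). Sparse recovery by non-convex optimization -- instance optimality. \emph{Applied and Computational Harmonic Analysis} 29, 30--48.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Zheng, L., A. Maleki, H. Weng, X. Wang, and T. Long (2017). Does $\ell_p$-minimization outperform $\ell_1$-minimization? \emph{IEEE Transactions on Information Theory} 63, 6896--6935.
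\par\endgroup
\end{document}
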